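# The Price of Credit Assignment: Highway Learning with Unknown Pivotal States

Claude

*Autonomous unpublished manuscript*

## Abstract

In many reinforcement learning (RL) tasks, a few decisions determine a reward that arrives much later, and the learner is not told which decisions these are. Highway Q-Learning has been observed to solve such tasks in a number of episodes that barely changes with the delay. Tabular guarantees cannot explain this, because they grow with the number of states and hence with the delay. We determine the sample complexity of the problem. Suppose that there are $A$ actions and that the action has an effect in at most $d$ unknown states. Then
$$\widetilde\Theta\Big(\frac{dA\cdot\min\{A\sqrt d,\;A+d\}}{\varepsilon^2}\Big)$$
episodes are necessary and sufficient to find an $\varepsilon$-optimal policy for small $\varepsilon$. The upper bound holds for every $\varepsilon$ with an additive term $\widetilde O(\mathrm{poly}(d,A)/\varepsilon)$ and is attained in polynomial time. It depends on the delay only through logarithms and is independent of the number of states, which may be infinite. With two actions the rate is $d^{3/2}/\varepsilon^2$, against $d/\varepsilon^2$ for a learner that is told the relevant states. Delay is therefore almost free, while not knowing which decisions matter costs a factor $\sqrt d$.

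## 1 Introduction

Delayed rewards are widely regarded as a main obstacle in RL. Between a decisive action and its reward, the agent may take thousands of actions that have no consequence, in states that it will never see again. Return decomposition (Arjona-Medina et al., 2019), hindsight credit assignment (Harutyunyan et al., 2019) and adaptive multi-step returns were all designed for this situation.

Highway RL (Wang et al., 2024) chooses the lookahead depth separately for each state-action pair and needs no importance sampling. On tasks where one or two early actions determine a final reward, the number of episodes it needs stays flat as the delay grows. Its theory concerns exact expectations, and the model-free case is left open.

That experiment raises a basic question. *If only a few decisions matter, can one learn at a cost that depends only on their number, without knowing where they are?*

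Existing theory does not answer it. Horizon-free tabular bounds (Zhang et al., 2021) charge for every state, so each step of delay is paid for through the states it adds. Searching over policies by their returns avoids this charge, but needs exponentially many episodes when the decisions form a combination lock.

We call a state *pivotal* if the action taken there has an effect, and we answer the question with matching bounds. The contributions are these.

1. We show that not knowing the $d$ pivotal states multiplies the sample complexity by at least
$$M\triangleq\min\{A\sqrt d,\;A+d\},$$
up to logarithms. See Section 3.

2. We show that this is the whole price. An online learner finds an $\varepsilon$-optimal policy in $\widetilde O(dAM/\varepsilon^2+\mathrm{poly}(d,A)/\varepsilon)$ episodes. It needs no features, no simulator and no exploratory policy. To our knowledge, even a bound polynomial in $d$, $A$, $1/\varepsilon$ and the logarithm of the delay was not known. See Section 4.

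3. We give an explicit polynomial-time algorithm. Two statistical gates decide where a multi-step return should end, and a screening step decides which parts of the environment deserve more data. See Section 5.

All proofs are in Appendix A.

## 2 Preliminaries

We consider an episodic Markov decision process (MDP) with a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, and an initial state $s_0$ from which every state is reachable. Each action yields a reward and a next state, which may be correlated.

Under every policy, an episode ends within $H$ steps, and its rewards are nonnegative with sum at most $1$. In particular, no state recurs within an episode. This covers finite-horizon MDPs, with time included in the state. It also allows a state to be reached after a random delay.

We write $V^\pi$ for the value function of a policy $\pi$, and $V^*,Q^*$ for the optimal value functions. All value functions are zero at termination. We fix a deterministic optimal Markov policy $\pi^*$. The probabilities that an episode of $\pi$ contains $s$ and $(s,a)$ are $p^\pi(s)$ and $p^\pi(s,a)$.

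**Definition 1.** A state is *pivotal* if its expected reward or its next-state distribution depends on the action. We also count $s_0$ as pivotal. The set of pivotal states is $D$, and $d\ge2$ is an upper bound on $|D|$.

The other states may have arbitrary random rewards and transitions. They may carry information about earlier decisions for arbitrarily long.

**Definition 2.** A learner knows $d,A,H$ and $\varepsilon,\delta\in(0,\frac12)$. It runs episodes from $s_0$, observes states as labels without structure, and returns a policy $\hat\pi$. The *sample complexity* $\mathfrak n(d,A,H,\varepsilon,\delta)$ is the smallest number of episodes with which some learner achieves $V^{\hat\pi}(s_0)\ge V^*(s_0)-\varepsilon$ with probability at least $1-\delta$ in every such MDP.

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dAH/\varepsilon\delta)$. Besides standard concentration inequalities, we use one published result.

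**Fact 1** (Zhang et al., 2021). *Consider an episodic MDP with $S$ states, $A$ actions, time-homogeneous transitions, horizon $H'$, and nonnegative rewards whose sum is at most $1$. With probability at least $1-\delta$, the polynomial-time algorithm MVP has regret $O\big((\sqrt{SAK}+S^2A)\,\mathrm{polylog}(SAH'K/\delta)\big)$ over $K$ episodes.*

## 3 The Attribution Issue of Unknown Pivotal States

A learner that is told $D$ can treat the stretch between two pivotal states as one transition. Fact 1 then gives $\widetilde O(dA/\varepsilon^2+d^2A/\varepsilon)$ episodes, and the leading term is optimal (Appendices A.1 and A.6). By analogy with sparse regression, one might expect an unknown $D$ to cost only a logarithmic factor. This is false.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $d,A\ge2$, $H\ge d$, $\varepsilon\le c_0/\sqrt d$ and $\delta\le1/10$,*
$$\mathfrak n(d,A,H,\varepsilon,\delta)\ \ge\ c_0\,\frac{dAM}{\varepsilon^2}.$$

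**MDP Example 1.** The episode starts on a chain of $\lfloor d/2\rfloor$ states. At each chain state except the last, one action advances along the chain. Every other action enters its own *room*, so there are $R=\lfloor d/2\rfloor(A-1)+1\ge\max\{2,dA/6\}$ rooms.

A room has $k\le\lceil d/2\rceil$ states, and the agent lands on one of them uniformly at random. It takes one action, receives a Bernoulli reward, and the episode ends.

In an *idle* room, all rewards have mean $\frac12$. In the single *active* room, each state $i$ has a secret action $\theta_i$, and action $a$ has mean reward
$$\tfrac12+\eta\big(\mathbf 1\{a=\theta_i\}-\tfrac1A\big),\qquad \eta=20\varepsilon .$$
Only the chain and the active room are pivotal.

**The origin of the exponent.** Take $A=2$ and $k\approx d/2$. Under random actions, all rooms have the same mean reward. The active room can be recognized only through the squared action effects of its states. Summing these over the $k$ states detects it after about $\sqrt k/\eta^2$ visits, although learning its actions takes $k/\eta^2$. The detection cost must be paid in a constant fraction of the rooms, which gives $d^{3/2}/\varepsilon^2$.

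**Remark 1.** Definition 1 cannot be relaxed to count only the states where action *values* differ. In a complete $A$-ary tree of depth $d$ with one rewarding leaf, action values differ at no more than $d$ states, whatever the policy. Yet finding a randomly placed leaf takes $\Omega(A^d)$ episodes.

**Summary.** Parts of the environment in which nothing can be influenced still cost samples, because the learner has to establish that they are idle.

## 4 Pivot Highway Learning

Our main result is that MDP Example 1 is the worst case, whatever the delay and the number of states.

**Theorem 2.** *In every MDP with at most $d$ pivotal states, the algorithm of Section 5 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after*
$$\widetilde O\Big(\frac{dAM}{\varepsilon^2}+\frac{\mathrm{poly}(d,A)}{\varepsilon}\Big)$$
*episodes. Its running time is polynomial in $d$, $A$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.*

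**Corollary 3.** *There is an absolute constant $C$ such that $\mathfrak n=\widetilde\Theta(dAM/\varepsilon^2)$ whenever $H\ge d$, $\delta\le1/10$ and $\varepsilon\le(dA)^{-C}$.*

The factor $dAM$ is of order $d^{3/2}A^2$ for $A\le\sqrt d$, of order $d^2A$ for $\sqrt d\le A\le d$, and of order $dA^2$ for $A\ge d$.

### 4.1 Choosing the Lookahead Depth with Two Gates

The learner maintains a set $F\ni s_0$ of states that it has shown to be pivotal. An *$F$-policy* draws a fresh uniform action at every state outside $F$.

The *leg* from a pair $x=(s,a)$ starts with action $a$ at $s$. It continues with uniform actions until the next arrival in $F$ or the end of the episode. Let $r(x)$ be its expected reward. Let $h(x;y)$ be the probability that it visits $y$ after its start, including at its endpoint. Legs turn $F$ into a small MDP with state-action pairs $\mathcal X=F\times\mathcal A$.

**The influence gate.** A state joins $F$ when its action visibly changes the reward of the leg or the probability of some later state. The remaining pivotal states may still matter at accuracy $\varepsilon$. However, their influence is so weak that their interactions are of second order, and each of them can be optimized separately.

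**The variance gate.** A full leg is too noisy a signal for that optimization, since many weak decisions may share the same noise. One-step targets fail too, since most successor states are never seen twice.

We therefore add *junctions*, at which returns are cut and bootstrapped. A state becomes a junction when the return from it to the next cut carries a fixed share of the total variance. The total variance is bounded, so $\mathrm{poly}(d,A)$ junctions suffice for any delay. At all other states outside $F$, the signal is quiet enough for good actions to be learned cheaply.

### 4.2 Screening Before Learning

The difficulty is now concentrated at the junctions, of which at most $d$ are pivotal. In units of $\varepsilon^{-2}$ episodes, learning the actions along one leg costs $dA$. Doing so for all $dA$ legs would cost $d^2A^2$.

Instead, we test each leg, at cost $M$, for whether there is anything left to gain on it. Because pivotal states are few, at most $2M$ legs test positive. Only these are studied at cost $dA$. Each of the two steps costs $dAM$ in total.

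### 4.3 Comparison with Existing Guarantees

| Learner | Told $D$? | Leading term in the number of episodes |
|---|---|---|
| MVP on the full MDP (Zhang et al., 2021) | no | $\lvert\mathcal S\rvert A/\varepsilon^2$ |
| State-free RL (Chen et al., 2024) | no | polynomial in $H$ and the number of reachable states |
| MVP on the pivotal states | yes | $dA/\varepsilon^2$ (optimal) |
| **Pivot Highway Learning** | no | $dAM/\varepsilon^2$ (optimal) |

**Remark 2.** Suppose that a set $\widehat\Pi$ of Markov behavioral policies is available as black boxes, and treat "let this policy act" as an action. The pivotal states are then those where the policies differ in effect. Theorem 2 with $A=|\widehat\Pi|$ bounds the cost of learning the best way to switch between them, however controllable the underlying MDP is.

## 5 Algorithms

Let $c$ be a large absolute constant, and let $c'$ be large in terms of $c$. We use the parameters
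$$L=\Big\lceil c'\log\frac{dAH}{\varepsilon\delta}\Big\rceil,\qquad \kappa=\frac{\varepsilon}{(dAL)^c},\qquad C_0=30d^4A^2,\qquad \xi=\frac1{12d^2\sqrt{2C_0}},\qquad \iota=\frac{\xi^2\kappa}{32A},$$
$$\beta=(dAC_0)^{-2},\qquad b=\lceil4/\beta\rceil,\qquad n_0=\lceil L/\iota\rceil,\qquad N=\Big\lceil\frac{dAML^4}{\varepsilon^2}+\frac1\kappa\Big\rceil .$$
We set $0/0=0$. If $|F|$ ever exceeds $d$, or a step lacks the samples it asks for, the learner stops and returns an arbitrary policy.

### 5.1 The Influence Gate

An *edge* is a pair $(x,z)\in\mathcal X\times F$.

**Algorithm 1.** Start with $F=\{s_0\}$ and no known edges. Repeat the following steps.

1. For each $s\in F$, use dynamic programming to find a deterministic choice of actions on $F$ that maximizes the estimated probability of reaching $s$ along known edges. Call this $F$-policy $\pi_s$. Let $\mu$ draw $s\in F$ uniformly at the start of an episode and follow $\pi_s$, except that at each state of $F$ it acts uniformly with probability $1/d$.
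2. Run $\mu$ for $n_0$ episodes. For every state-action pair $x$, record three averages over these episodes: $\hat Z(x)$ for the indicator that $x$ occurs, $\hat Z(x;y)$ for the indicator that $x$ occurs and its leg visits $y$, and $\hat Z(x;\star)$ for the reward of that leg (zero if $x$ does not occur).
3. If some $u\notin F$, $a,a'\in\mathcal A$ and $y\in\mathcal S\cup\{\star\}$ satisfy
$$\Big|\sqrt{\hat Z(u,a;y)}-\sqrt{\hat Z(u,a';y)}\Big|>2\sqrt\iota,$$
add $u$ to $F$, forget all edges, and return to step 1.
4. Every unknown edge with $\hat Z(x;z)\ge100d^2\iota$ becomes known, with estimated probability $\hat Z(x;z)/\hat Z(x)$. If there is no such edge, stop.

From now on, $F$, $\mu$ and $\hat Z$ refer to the last batch. Put $\hat h(x;y)=\hat Z(x;y)/\hat Z(x)$ and $\hat r(x)=\hat Z(x;\star)/\hat Z(x)$. Define a reference value function on all states by backward induction:
$$\widetilde V(s)=\max_a\ \min\Big\{1,\ \hat r(s,a)+\sum_{z\in F}\hat h(s,a;z)\widetilde V(z)\Big\}.$$
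For a Markov $F$-policy $\pi$ and $x\in\mathcal X$, let $\hat p^\pi(x)$ be the probability of $x$ in the MDP on $F$ with transitions $\hat h$. For $u\notin F$, put $\hat p^\pi(u)=\sum_{x\in\mathcal X}\hat p^\pi(x)\hat h(x;u)$.

### 5.2 The Variance Gate

Let $J\subseteq\mathcal S\setminus F$ be a set of junctions. For a visit to $u\notin F$, let $u^+$ be the next state of the episode in $F\cup J$, or termination if there is none. The multi-step residual is
$$Y(u)=(\text{reward collected from }u\text{ until }u^+)+\widetilde V(u^+)-\widetilde V(u)\in[-1,2].$$
We set $Y(u)=0$ in episodes that do not visit $u$.

**Algorithm 2.**

1. The *candidates* are the states outside $F$ that occurred in the last batch of Algorithm 1. Run $\mu$ for $n_0$ new episodes, and start with $J=\emptyset$.
2. Process each candidate after all candidates that follow it in one of the new episodes. Add $u$ to $J$ if the batch average of $Y(u)^2$, for the current $J$, exceeds $2\beta$. Stop early if $|J|=b$.
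3. Run $\mu$ for $N$ new episodes.
   - For $u\notin F\cup J$, let $\hat a(u)$ maximize the sum of $Y(u)$ over the episodes containing $(u,a)$. Break ties by a fixed rule.
   - For $u\in J$, let $\hat v(u)$ be $2/b$ plus the maximum over $a$ of the mean of $Y(u)^2$ among the episodes containing $(u,a)$.

### 5.3 Screening

**Designs.** The design for a set $X\subseteq\mathcal X$ is computed without data collection. Start with $n(x)=1$ for all $x\in\mathcal X$. For $t=1,\dots,N$, choose a Markov $F$-policy $\pi_t$ that maximizes $\sum_{x\in X}\hat p^\pi(x)/n(x)$, and add $\hat p^{\pi_t}(x)$ to every $n(x)$. Finally, for $u\in J$, put
$$n(u)=\sum_{x\in\mathcal X}n(x)\hat h(x;u),\qquad \tau(u)=\sqrt{4\hat v(u)/n(u)}.$$

**Calls.** A *call* takes a design and nonempty action sets $(S_u)_{u\in J}$. It runs each $\pi_t$ once and runs $\mu$ for $N$ episodes, except that the action at $u\in J$ is uniform on $S_u$. For $a\in S_u$, it returns the mean $\hat q(u,a)$ of the first
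$$k(u)=\Big\lceil\frac{n(u)+N\beta/8}{4|S_u|}\Big\rceil$$
values of $Y(u)$ observed with action $a$. The call *exposes* $u$ if two of these means differ by more than $2\tau(u)\sqrt{|S_u|L}$.

Below, $n$ and $\tau$ belong to the design for $\mathcal X$. For $x\in\mathcal X$ and $u\in J$, define
$$\sigma_x^2=\sum_{u\in J}\hat h(x;u)\hat v(u),\qquad \nu_{xu}=\frac{\hat h(x;u)\hat v(u)}{\sigma_x^2},\qquad \phi_{xu}=\frac{n(x)\hat h(x;u)}{n(u)},\qquad w_{xu}=\min\{\phi_{xu},d\nu_{xu}\}.$$
Thus $\nu_{xu}$ is the share of $u$ in the variance of leg $x$, and $\phi_{xu}$ is the share of leg $x$ in the visits to $u$. We have $\sum_u\nu_{xu}\le1$ and $\sum_x\phi_{xu}=1$.

**Algorithm 3.** Steps 1 and 2 use the design for $\mathcal X$.

1. Make a call with all $S_u=\mathcal A$.
2. Select a set $X'\subseteq\mathcal X$ by one of two tests.
   - *Case $A\le\sqrt d$.* Repeat the following $L$ times. For each $u$, draw independent uniform actions $a_u,a'_u$. Make two calls with $S_u=\{a_u,a_u'\}$, with results $\hat q_1,\hat q_2$. Set $T(u)=4AL$ if step 1 exposed $u$, and otherwise set
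   $$T(u)=\frac{A}{\tau(u)^2}\prod_{i=1}^2\big(\hat q_i(u,a_u)-\hat q_i(u,a'_u)\big).$$
   Put $x$ in $X'$ if the median of the $L$ values of $\sum_uw_{xu}T(u)$ exceeds $100ML$.
   - *Case $A>\sqrt d$.* For each $j\in\{1,2,4,\dots\}$ with $j\le A$, make a call in which each $S_u$ consists of $2j$ independent uniform draws. Let $E$ be the set of states exposed by these calls. Put $x$ in $X'$ if $A\sum_{u\in E}\phi_{xu}>M$.
3. Compute the design for $X'$, with quantities $n'$ and $\tau'$. Make a call with all $S_u=\mathcal A$.
4. For $u\in J$, let $\hat a(u)$ maximize the estimate from step 1 if $\tau(u)\le\tau'(u)$, and the estimate from step 3 otherwise.

### 5.4 Solving the Remaining MDP

Fix the actions $\hat a$ outside $F$. The process observed at its visits to $F$ is then an MDP with at most $d$ states. Run MVP on it, with rewards rounded as in Appendix A.6. Return the uniform mixture of the policies that MVP played.

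## 6 Related Work

**Multi-step returns.** The question and the use of a state-dependent lookahead without importance sampling come from Wang et al. (2024). Their gate compares two expected returns, whereas ours test influence and variance. Recent work develops other gated or truncated off-policy targets (Abraham et al., 2026; Daley, 2026; Han et al., 2026; Xu et al., 2026). These papers design and analyze value updates, while we bound the number of episodes needed to explore and solve a task.

Bootstrapping on a subset of states and using returns elsewhere is an established idea. Xu et al. (2021) use it for gap-dependent regret, Sharma et al. (2025) for offline policy improvement, and Mou and Qian (2024) for policy evaluation. Measuring the influence of an action through the states that follow it is the principle of hindsight credit assignment (Harutyunyan et al., 2019).

**Sample complexity with irrelevant structure.** Zanette and Brunskill (2018) adapt to MDPs in which actions do not affect transitions, and Chen et al. (2024) adapt to the set of reachable states. Both bounds grow with the number of states visited. Efroni et al. (2022) discard exogenous information, given a factored state. Weisz et al. (2023) learn to skip states with nearly equal action values, given features that represent all action-value functions. Hao et al. (2021) show that sparsity in linear MDPs does not by itself remove a polynomial dependence on the ambient dimension. Our setting provides neither factors nor features.

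**Techniques.** That detection can be quadratically cheaper than estimation is classical (Ingster and Suslina, 2003; Paninski, 2008). Kong et al. (2020) exploit it to estimate the optimal value of a contextual bandit. Sampling actions at geometrically spaced scales follows Levin's work-investment strategy (see Goldreich, 2017). Multiplicatively accurate models on frequent transitions appear in Qiao et al. (2022), and designs of our kind in Li et al. (2024). What is new here is the reduction of an infinite MDP to polynomially many junctions, the screening of overlapping legs, and the resulting minimax rate.

## 7 Conclusions

We have determined the leading-order sample complexity of RL with a few unknown pivotal states. The delay enters only through logarithms, and the number of states does not enter. The flat learning curves observed for Highway Q-Learning can thus be achieved, up to logarithms, throughout this class of stochastic environments, including those that require deep exploration. The remaining cost of credit assignment is the factor $\min\{A\sqrt d,A+d\}$, which is spent on ruling out influence where there is none.

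## Appendix A Theoretical Analysis

### A.1 Proof of Theorem 1

We use MDP Example 1, with $c_0$ small enough that $\eta=20\varepsilon\le\frac14$. Fix a learner that uses $n$ episodes. Let $\Pr_0$ be the law of its run when all rooms are idle.

We start with the usual averaging step (Auer et al., 2002). Suppose that each episode selects one of $R'\ge2$ options before seeing its reward. Let $N_j$ be the number of training episodes that select option $j$, and let $\rho_j$ be the probability that the returned policy selects it. Some $j$ has $\mathbb E_0[\rho_j+N_j/(4n)]\le5/(4R')$. By Markov's inequality, this $j$ satisfies
$$\mathbb E_0N_j\le5n/R',\qquad {\Pr}_0(\rho_j\le7/8)\ge2/7.\tag{1}$$

**The term $dA^2$.** Take $k=1$, and let the options be the $RA$ room-action pairs. Raise the mean reward of option $j$ to $\frac12+\eta$. This MDP has at most $d$ pivotal states, and a policy with $\rho_j\le7/8$ is not $\varepsilon$-optimal in it.

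The KL divergence of $\Pr_0$ from the new law is at most $4\eta^2\mathbb E_0N_j$. If $n$ is at most a small constant times $RA/\eta^2$, then Pinsker's inequality and (1) give a failure probability of at least $2/7-1/20>1/10$. Hence $n=\Omega(dA^2/\varepsilon^2)$.

With whole rooms as options, only the chain is pivotal. The same argument then gives $\Omega(dA/\varepsilon^2)$ for a learner that knows $D$.

**The term $dA\min\{d,A\sqrt d\}$.** Take $k=\lceil d/2\rceil$, let the options be the rooms, and choose $j$ as in (1). For a small constant $c_1$, put
$$m=\big\lfloor c_1\min\{1,A/\sqrt k\}/\eta^2\big\rfloor .$$
If $c_0$ is small in terms of $c_1$, then $m\ge100\sqrt k$, and so $ke^{-m/6}\le1/20$.

Let $\Pr_1$ be the law when room $j$ is active, with independent uniform secret actions. Let $\Pr_1'$ be the same law, except that each state of room $j$ becomes idle after $m$ visits. We first show that $\Pr'_1$ is close to $\Pr_0$, even though the learner is adaptive.

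Under $\Pr_1'$, the secret actions remain independent given the history. Let $\psi$ be the posterior of one of them, and put
$$\Phi=\sum_a\big(\psi(a)-A^{-1}\big)^2+A^{-2}.$$
Suppose that action $a$ is taken on one of the first $m$ visits to this state. The reward then has conditional mean $p=\frac12+\eta(\psi(a)-A^{-1})\in[\frac14,\frac34]$. By Bayes' rule, the updated posterior $\psi'$ satisfies
$$\mathbb E\|\psi'-\psi\|_2^2=\frac{\eta^2}{p(1-p)}\sum_{a'}\psi(a')^2\big(\mathbf 1\{a'=a\}-\psi(a)\big)^2\le11\eta^2\psi(a)^2\le22\eta^2\Phi .$$
The posterior is a martingale, so each visit multiplies $\mathbb E\Phi$ by at most $1+22\eta^2$. Initially $\Phi=A^{-2}$.

In the chain rule for KL divergence, such a visit contributes at most $4(p-\frac12)^2\le4\eta^2(\Phi-A^{-2})$. Summing over $k$ states and $m$ visits gives
$$\mathrm{KL}({\Pr}_1'\,\|\,{\Pr}_0)\le4\eta^2kmA^{-2}\big(e^{22\eta^2m}-1\big)=O(c_1^2).$$
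For small $c_1$, the total variation distance is therefore at most $1/20$.

Now suppose that $n\le Rkm/200$. By (1), $\Pr_0(N_j>km/2)\le1/20$. By Chernoff's bound, the first $km/2$ entries into room $j$ land more than $m$ times on some state with probability at most $ke^{-m/6}\le1/20$.

Let $\mathcal E$ be the event that $\rho_j\le7/8$ and no state of room $j$ is visited more than $m$ times. The laws $\Pr_1$ and $\Pr_1'$ agree on $\mathcal E$. Hence
$${\Pr}_1(\mathcal E)\ge\tfrac27-\tfrac3{20}>\tfrac1{10}.$$
On $\mathcal E$, the returned policy loses at least $(1-\rho_j)\eta(1-A^{-1})\ge\eta/16>\varepsilon$. So the learner fails for some fixed choice of secret actions.

Thus $n=\Omega(Rkm)=\Omega(dA\min\{d,A\sqrt d\}/\varepsilon^2)$. Since $A+\min\{d,A\sqrt d\}\ge M$, the two bounds prove the theorem. ∎

### A.2 Conventions for the Upper Bound

The letter $C$ denotes an absolute constant, and $\Lambda$ denotes a factor of size at most $(dAL)^{O(1)}$. Both may change from line to line. Neither $C$ nor the exponent in $\Lambda$ depends on $c$ or $c'$. For example, $C_0$, $1/\beta$ and $b$ are of type $\Lambda$. We take $c$ so large that every occurring $\Lambda$ satisfies $\Lambda\kappa\le\varepsilon/100$ and $\Lambda\sqrt\kappa\le1$.

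The proof uses at most $(dAHL/\varepsilon)^{O(c)}$ concentration events. Each fails with probability $e^{-\Omega(L)}$, conditionally on earlier batches. For large $c'$, all of them hold with probability at least $1-\delta/2$. The lemmas are stated on this event.

For a function $f(u,a)$, write $\bar f(u)=\frac1A\sum_af(u,a)$ and $\Delta f(u,a)=f(u,a)-\bar f(u)$. For a Markov policy $\pi$, let $\pi^0$ be the $F$-policy that agrees with $\pi$ on $F$. Errors at a state are measured on the scale
$$\omega(s)=\sqrt{\kappa/m(s)}\le1,\qquad m(s)=p^\mu(s)+\kappa .$$
Note that $\omega(s_0)\le\sqrt\kappa$, and that $p^\mu(s,a)\ge p^\mu(s)/(dA)$ for all $s$ and $a$.

### A.3 Properties of the Influence Gate

**Lemma 1.** *Algorithm 1 stops within $d(d^2A+1)$ batches, with $F\subseteq D$. Moreover:*

*(a) For $u\notin F$ and all $a,y$,*
$$|\Delta r(u,a)|\le3\omega(u),\qquad|\Delta h(u,a;y)|\le3\omega(u)\min\{1,\omega(u)/\omega(y)\}.$$

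*(b) For every policy started at $y$, every state $z$ and $i\in\{1,2\}$,*
$$\Pr(\text{visit }z)\,\omega(z)^i\le\Lambda\,\omega(y)^i.$$

*(c) For every Markov policy $\pi$ and every state $y$,*
$$|p^\pi(y)-p^{\pi^0}(y)|\le\Lambda\kappa/\omega(y)\le\Lambda\sqrt\kappa .$$

**Proof.** *Step 1: concentration over infinitely many states.* Each $\hat Z$ averages a $[0,1]$-valued function of an episode. At most $3H^2$ of these functions are nonzero in any one episode. We claim that all of them satisfy
$$\big|\sqrt{\hat Z}-\sqrt{\mathbb E\hat Z}\big|\le\sqrt\iota.\tag{2}$$
At most $3H^2e^{L/2}$ of the functions are nonzero with probability at least $e^{-L/2}$. For each of these, (2) fails with probability at most $2e^{-n_0\iota}\le2e^{-L}$. This follows from Chernoff's bound and $\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$.

The probability that one of the remaining functions is nonzero in two episodes is at most $3H^2n_0^2e^{-L/2}$. If this does not happen, both $\hat Z$ and $\mathbb E\hat Z$ are at most $\iota$ for each of them. This proves (2).

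We have $\mathbb E\hat Z(x;y)=p^\mu(x)h(x;y)$ and $\mathbb E\hat Z(x;\star)=p^\mu(x)r(x)$. At a non-pivotal state, these do not depend on the action. By (2), only pivotal states enter $F$. There are at most $d^2A$ edges for each $F$, which bounds the number of batches.

*Step 2: part (a).* Call $u\notin F$ *light* if $p^\mu(u)<\kappa$. For such a state, $\omega(u)^2\ge\frac12$ and (a) is trivial.

Otherwise $p^\mu(u)\ge m(u)/2$. The gate did not fire in the last batch, so (2) gives
$$\Big|\sqrt{h(u,a;y)}-\sqrt{\bar h(u;y)}\Big|\le4\sqrt{A\iota/p^\mu(u)}\le\xi\omega(u).$$
Since $p^\mu(u)\bar h(u;y)\le p^\mu(y)$, we have $\sqrt{\bar h(u;y)}\le\min\{1,\omega(u)/\omega(y)\}$. Therefore
$$|\Delta h(u,a;y)|\le2\xi\omega(u)\sqrt{\bar h(u;y)}+\xi^2\omega(u)^2\le3\xi\,\omega(u)\min\{1,\omega(u)/\omega(y)\}.\tag{3}$$
The same argument applies to $r$, using $\bar r\le1$.

*Step 3: coverage of $F$-policies.* By (2), the estimate for a known edge is within a factor $e^{1/d}$ of its true probability. Also by (2), an edge that remains unknown has $p^\mu(x)h(x;z)\le(10d+1)^2\iota\le\kappa$.

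Let $\pi$ be any $F$-policy, possibly history-dependent. Let $K^\pi(s)$ and $K^\pi(x)$ be its probabilities of reaching $s\in F$ and $x=(s,a)$ along known edges only. Paths have fewer than $d$ edges, so
$$p^\mu(s)\ge\tfrac1d\big(1-\tfrac1d\big)^de^{-2}K^\pi(s),\qquad\text{and hence}\qquad K^\pi(x)\le30d^2A\,p^\mu(x).$$
Summing over the first unknown edge, $\pi$ uses an unknown edge with probability at most $C_0\kappa$. It reaches a state $y$ without first using one with probability at most $30d^2A\,p^\mu(y)$. Thus
$$p^\pi(y)\le C_0\,m(y)\qquad\text{for every }F\text{-policy }\pi.\tag{4}$$

*Step 4: coverage of all policies.* Fix a Markov policy $\pi$ and a state $y$. Let $f(z)$ be the probability that $\pi^0$ visits $y$ when started at $z$. The performance difference identity gives
$$p^\pi(y)-p^{\pi^0}(y)=\sum_{u\in D\setminus F}\sum_ap^\pi(u,a)\sum_{z\in F\cup\{y\}}\Delta h(u,a;z)f(z).\tag{5}$$
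Apply (4) to the policy that follows $\mu$ until $z$ and then follows $\pi^0$. This gives $m(z)f(z)\le2C_0m(y)$, and so
$$f(z)\le\sqrt{f(z)}\le\sqrt{2C_0}\,\omega(z)/\omega(y).\tag{6}$$

Suppose first that $\pi$ is uniform at the light pivotal states. Put $\varrho=\sup_yp^\pi(y)/m(y)\le1/\kappa$, so that $p^\pi(u)\omega(u)^2\le\varrho\kappa$. By (3)–(6) and $\kappa/\omega(y)\le m(y)$,
$$p^\pi(y)\le C_0m(y)+3d(d+1)\sqrt{2C_0}\,\xi\varrho\,\frac{\kappa}{\omega(y)}\le\Big(C_0+\frac\varrho2\Big)m(y).$$
Hence $\varrho\le2C_0$.

A general Markov policy agrees with such a policy until it first meets a light pivotal state. That event has probability at most $4dC_0\kappa$. Therefore $p^\pi(y)\le\Lambda m(y)$. This extends to all policies, because reaching probabilities are maximized by Markov policies.

Now follow $\mu$ until $y$ and then any policy. This shows that the probability of visiting $z$ from $y$ is at most $\min\{1,\Lambda\omega(y)^2/\omega(z)^2\}$, which implies (b). Finally, insert (a), (6) and $p^\pi(u)\omega(u)^2\le\Lambda\kappa$ into (5). This gives (c). ∎

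**Lemma 2.** *(a) For $u\notin F$ and all $a$, $V^*(u)-Q^*(u,a)\le\Lambda\omega(u)$.*

*(b) For all $s$, $|\widetilde V(s)-V^*(s)|\le\Lambda\omega(s)$.*

*(c) For Markov $F$-policies $\pi$ and $u\notin F$, $|\hat p^\pi(u)-p^\pi(u)|\le\Lambda\sqrt\kappa$.*

**Proof.** Let $g=V^*-\bar Q^*$. This function takes values in $[0,1]$ and vanishes outside $D$. Telescoping $V^*$ along a leg gives
$$Q^*(x)=r(x)+\sum_{z\in F}h(x;z)V^*(z)+\sum_{z\in D\setminus F}h(x;z)g(z).\tag{7}$$
By Lemma 1(a), $|\Delta Q^*(u,a)|\le3(d+1)\omega(u)$, which proves (a). By (a) and Lemma 1(b), the last sum in (7) is at most $\Lambda\omega(s)$ for every $x=(s,a)$.

Next, (2) gives $\sqrt{p^\mu(x)}\,\big|\sqrt{\hat h(x;y)}-\sqrt{h(x;y)}\big|\le2\sqrt\iota$, and likewise for $\hat r$. Hence
$$|\hat h(x;y)-h(x;y)|\le\Lambda\omega(s),\qquad|\hat r(x)-r(x)|\le\Lambda\omega(s).\tag{8}$$
Comparing the definition of $\widetilde V$ with (7), the error $e=|\widetilde V-V^*|$ satisfies
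$$e(s)\le\Lambda\omega(s)+\max_a\sum_{z\in F}h(s,a;z)e(z).$$
Unroll this inequality along the maximizing actions. It bounds $e(s)$ by $\Lambda\omega(s)$ plus the expected sum of $\Lambda\omega(z)$ over later visits to $F$. Lemma 1(b) now gives (b).

For (c), note that $p^\pi(u)$ is the value of $\pi$ in the MDP on $F$ with rewards $h(\cdot\,;u)$. Likewise, $\hat p^\pi(u)$ is its value in the estimated MDP, whose values are at most $d$. By the simulation lemma and (8), they differ by at most $\Lambda\sum_{s\in F}p^\pi(s)\omega(s)\le\Lambda\sqrt\kappa$. ∎

### A.4 Properties of the Variance Gate

Write $p^0$ and $\hat p^0$ for the true and estimated visit probabilities of $(\pi^*)^0$.

**Lemma 3.** *We have $|J|<b$. Every $u\in J$ has $p^\mu(u)\ge\beta/4$, and every $u\notin F\cup J$ has $\mathbb E^\mu Y(u)^2\le3\beta$. Moreover,*
$$\hat v(u)\ge\max_a\mathbb E[Y(u)^2\mid u,a]+\frac1b\quad(u\in J),\qquad\sum_{x\in\mathcal X}\hat p^0(x)\sigma_x^2\le7.\tag{9}$$

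**Proof.** Let $G_t$ be the reward collected before time $t$ plus $V^*(s_t)$. Under every policy, $G$ is a supermartingale with values in $[0,1]$. For stopping times $t\le t'$, it follows that
$$\mathbb E(G_{t'}-G_t)^2\le\mathbb E(1-G_{t'})^2-\mathbb E(1-G_t)^2.$$
So the squared increments of $G$ between successive visits to $F\cup J$ have expected sum at most $1$.

For $u\in J$, the residual $Y(u)$ differs from such an increment by the errors of $\widetilde V$ at its two ends. By Lemmas 2(b) and 1(b), every policy $\pi$ and every $J$ with $|J|\le b$ satisfy
$$\sum_{u\in J}\mathbb E^\pi Y(u)^2\le2+\Lambda\sum_{z\in F\cup J}p^\pi(z)\omega(z)^2\le2+\Lambda\kappa\le3.\tag{10}$$

There are at most $(n_0H+1)^{b+1}$ pairs consisting of a candidate $u$ and a set $J$ of at most $b$ candidates. Since $n_0\ge1/\kappa$, Hoeffding's inequality and a union bound show that all the corresponding batch averages of $Y(u)^2$ are accurate to within $\beta$. This fails with probability $e^{-\Omega(L)}$.

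By the processing order, later additions to $J$ do not change the batch average of a candidate that has already been processed. So for the final $J$, every $u\in J$ has $\mathbb E^\mu Y(u)^2\ge\beta$. This gives $p^\mu(u)\ge\beta/4$. By (10) it also gives $|J|\le3/\beta<b$, so all candidates are processed.

A rejected candidate has $\mathbb E^\mu Y(u)^2\le3\beta$. A state outside $F$ that is not a candidate has $p^\mu(u)\le A\iota\le\kappa$ by (2), and so satisfies the same bound.

Let $v(u)=\max_a\mathbb E[Y(u)^2\mid u,a]$. Each pair in $J\times\mathcal A$ has probability at least $\beta/(4A)$ under $\mu$, and $N\ge1/\kappa$. Hoeffding's inequality therefore gives $v(u)+1/b\le\hat v(u)\le v(u)+3/b$.

Finally, let $\pi$ follow $\pi^*$ on $F$, take the action attaining $v(u)$ at each $u\in J$, and act uniformly elsewhere. Lemmas 1(c) and 2(c), together with (10), give
$$\sum_x\hat p^0(x)\sigma_x^2=\sum_{u\in J}\hat p^0(u)\hat v(u)\le\sum_{u\in J}p^\pi(u)v(u)+3+\Lambda\sqrt\kappa\le7.\qquad∎$$

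For $u\notin F$, define
$$q(u,a)=\mathbb E[Y(u)\mid u,a],\qquad\ell(u)=\max_aq(u,a)-q(u,\hat a(u)).$$
At a non-pivotal state, $q(u,\cdot)$ is exactly constant. The next lemma shows that the local losses $\ell(u)$ add up, with an error of second order.

**Lemma 4.** *Let $\pi'$ follow $\pi^*$ on $F$ and $\hat a$ elsewhere. Then*
$$V^*(s_0)-V^{\pi'}(s_0)\le\sum_{u\in D\cap J}\hat p^0(u)\ell(u)+C\sqrt{L/N}+\Lambda\kappa .$$

**Proof.** Sum the residuals of $u$ and of the later junctions on its leg. The sum telescopes, and taking expectations gives
$$q(u,a)=r(u,a)+\sum_{z\in F}h(u,a;z)\widetilde V(z)-\sum_{z\in J}h(u,a;z)\bar q(z)-\widetilde V(u).\tag{11}$$
If $\widetilde V$ were replaced by $V^*$, then $-\bar q(z)$ would be the expected sum of $g$ from $z$ until just before $z^+$. Hence Lemmas 2(a), 2(b) and 1(b) give $|\bar q(z)|\le\Lambda\omega(z)$.

Subtract (7) from (11) and center over actions. The result has the form
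$$\Delta q(u,a)-\Delta Q^*(u,a)=\sum_{z\in D\cup J}\Delta h(u,a;z)\chi(z),\qquad|\chi(z)|\le\Lambda\omega(z).$$
Lemma 1(a) therefore gives
$$|\Delta q(u,a)-\Delta Q^*(u,a)|\le\Lambda\omega(u)^2.\tag{12}$$

By the performance difference identity,
$$V^*(s_0)-V^{\pi'}(s_0)=\sum_{u\in D\setminus F}p^{\pi'}(u)\big(V^*(u)-Q^*(u,\hat a(u))\big).$$
Replacing $p^{\pi'}$ by $p^0$ costs at most $\Lambda\kappa$, by Lemmas 1(c) and 2(a). Replacing the bracket by $\ell(u)$ costs at most $\Lambda\kappa$, by (12) and Lemma 1(b).

For $u\in J$, Lemma 3 gives $\omega(u)\le\Lambda\sqrt\kappa$. Thus $\ell(u)\le\Lambda\sqrt\kappa$, by (12) and Lemma 2(a). By Lemma 2(c), replacing $p^0$ by $\hat p^0$ on $J$ costs another $\Lambda\kappa$.

For $u\in D\setminus(F\cup J)$, the variable $Y(u)\mathbf 1\{(u,a)\text{ occurs}\}$ has mean $p^\mu(u)q(u,a)/A$ and second moment at most $3\beta$ under $\mu$. Bernstein's inequality gives
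$$p^\mu(u)\ell(u)\le CA\big(\sqrt{\beta L/N}+L/N\big).$$
By (4), the choice of $\beta$, and $N\ge1/\kappa$, these states contribute at most $C\sqrt{L/N}+\Lambda\kappa$ in total. ∎

### A.5 Properties of Screening

**Lemma 5.** *The design for $X$ satisfies*
$$\sum_{x\in X}\hat p^0(x)/n(x)\le|X|L/N.$$
*The outputs of a call coincide with independent unbiased estimates of the $q(u,a)$, with variances at most $|S_u|\tau(u)^2$. Their errors are at most $\tau(u)\sqrt{|S_u|L}$.*

**Proof.** The counts only grow, so the displayed sum is at most the maximum attained in any of the $N$ greedy steps. Since $z\le2\log(1+z)$ on $[0,1]$, these maxima add up to at most $2|X|\log(N+1)\le|X|L$.

By Lemmas 1(c), 2(c) and 3, the expected number of visits to $u\in J$ during a call is at least
$$n(u)-dA+N\beta/4-\Lambda N\sqrt\kappa\ \ge\ n(u)+N\beta/8.$$
By Chernoff's bound, each $a\in S_u$ is therefore taken at least $k(u)$ times.

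Actions outside $F\cup J$ are uniform. So the stretch from $(u,a)$ to $u^+$ has a fixed law, independent of the past. We may draw an independent sequence of such stretches for each pair in advance, and use them in order. The means of the first $k(u)$ entries of these sequences are independent and unbiased. Their variances are at most $\hat v(u)/k(u)\le|S_u|\tau(u)^2$. Since $k(u)\hat v(u)\ge L$, Bernstein's inequality gives the error bound. ∎

It follows that a call exposes only pivotal states. It also exposes every $u$ for which the range of $q(u,\cdot)$ on $S_u$ exceeds $4\tau(u)\sqrt{|S_u|L}$.

For the design for $\mathcal X$, define
$$\zeta(u)=\frac{\max_aq(u,a)-\min_aq(u,a)}{\tau(u)},\qquad\gamma(u)=\min\{\zeta(u)^2,4AL\},\qquad\Gamma_x=\sum_{u\in D\cap J}\sqrt{\nu_{xu}\phi_{xu}\gamma(u)}.$$
The quantity $\Gamma_x$ is a normalized bound on the loss that remains on leg $x$ after the first call.

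**Lemma 6.** *We have $|X'|\le2M$, and $\Gamma_x^2\le CML^2$ for every $x\notin X'$.*

**Proof.** *Case $A\le\sqrt d$.* Here $M=A\sqrt d\ge A^2$. Condition on the first call, and use the independent estimates of Lemma 5 for the later calls. The $T(u)$ are then independent. Put
$$t(u)=\mathbb ET(u),\qquad t_x=\sum_uw_{xu}t(u).$$

For an unexposed $u$, let $z=(q(u,a_u)-q(u,a'_u))/\tau(u)$. Then $z^2\le16AL$, and
$$t(u)=A\,\mathbb Ez^2=\frac{2}{\tau(u)^2}\sum_a\Delta q(u,a)^2\ge\zeta(u)^2,$$
$$\mathbb ET(u)^2\le A^2\,\mathbb E(z^2+4)^2\le32A^2\big(L\,t(u)+1\big).$$
For an exposed $u$, $T(u)$ is the constant $4AL$. In both cases $\gamma(u)\le t(u)\le16A^2L$. Also, $t(u)=0$ outside $D$.

Since $w_{xu}\le1$ and $\sum_uw_{xu}^2\le d\sum_u\nu_{xu}\le d$, the variance of $\sum_uw_{xu}T(u)$ is at most $32(MLt_x+M^2)$. By Chebyshev's inequality, with probability at least $3/4$ this sum differs from $t_x$ by at most
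$$12\sqrt{MLt_x}+12M\le t_x/2+84ML.$$
The median of the $L$ repetitions satisfies the same bound, except with probability $e^{-\Omega(L)}$.

Hence $t_x\ge10ML$ for $x\in X'$, and $t_x\le368ML$ for $x\notin X'$. Because $\sum_xw_{xu}\le1$, we have $\sum_xt_x\le16dA^2L=16M^2L$. It follows that $|X'|\le2M$.

By the Cauchy–Schwarz inequality, omitting terms with $\hat h(x;u)=0$,
$$\Gamma_x^2\le t_x\sum_{u\in D\cap J}\frac{\nu_{xu}\phi_{xu}}{w_{xu}}\le t_x\sum_{u\in D\cap J}\Big(\nu_{xu}+\frac1d\Big)\le2t_x .$$
This proves the lemma in the first case.

*Case $A>\sqrt d$.* Here $M\ge\max\{A,d\}$. Since $E\subseteq D$, we have $\sum_x\sum_{u\in E}\phi_{xu}\le d$. Thus $|X'|\le dA/M\le M$.

Call $u$ *strong* if $\zeta(u)^2>128L$. For a strong $u$, let $j\le A$ be the largest power of two with $128jL<\zeta(u)^2$. Then $\gamma(u)\le256jL$.

Let $\mathcal E_u$ be the event that the set $S_u$ drawn at scale $j$ spans at least half the range of $q(u,\cdot)$. At least half of the actions lie weakly on one side of the midpoint of that range. The last draw is on that side with probability at least $\frac12$. The first $j$ draws contain the opposite extreme with probability at least $j/(2A)$. Therefore
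$$\Pr(\mathcal E_u)\ge\frac j{4A}\ge\frac{\gamma(u)}{1024AL}.$$
On $\mathcal E_u$, the range on $S_u$ exceeds $4\tau(u)\sqrt{2jL}$, so $u\in E$.

The events $\mathcal E_u$ are independent. Chernoff's bound gives, for every $x$,
$$\sum_{u\text{ strong}}\phi_{xu}\Pr(\mathcal E_u)\le2\sum_{u\in E}\phi_{xu}+L .$$
For $x\notin X'$, the Cauchy–Schwarz inequality now yields
$$\Gamma_x^2\le\sum_{u\in D\cap J}\phi_{xu}\gamma(u)\le128dL+1024AL\Big(\frac{2M}A+L\Big)\le CML^2.\qquad∎$$

### A.6 Proof of Theorem 2

**The actions outside $F$.** Lemma 5 and step 4 of Algorithm 3 give two bounds for each $u\in J$:
$$\ell(u)\le\tau(u)\sqrt{\gamma(u)},\qquad\ell(u)\le2\tau'(u)\sqrt{AL}.$$
Put $\ell_x=\sum_{u\in D\cap J}\hat h(x;u)\ell(u)$. The definitions give
$$\hat h(x;u)\tau(u)=2\sigma_x\sqrt{\nu_{xu}\phi_{xu}/n(x)},\qquad\hat h(x;u)\tau'(u)\le2\sigma_x\sqrt{\nu_{xu}/n'(x)}.$$
Since $\sum_{u\in D\cap J}\sqrt{\nu_{xu}}\le\sqrt d$, we obtain
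$$\ell_x\le\frac{2\sigma_x\Gamma_x}{\sqrt{n(x)}},\qquad\ell_x\le4\sigma_x\sqrt{\frac{dAL}{n'(x)}}.$$
Use the first bound for $x\notin X'$ and the second for $x\in X'$. By the Cauchy–Schwarz inequality, (9), and Lemmas 5 and 6,
$$\sum_{u\in D\cap J}\hat p^0(u)\ell(u)=\sum_x\hat p^0(x)\ell_x\le C\sqrt{ML^2\cdot\frac{dAL}N}+C\sqrt{dAL\cdot\frac{ML}N}\le\frac{C\varepsilon}{\sqrt L}.$$
By Lemma 4, some policy that plays $\hat a$ outside $F$ is $\varepsilon/2$-optimal.

**The actions in $F$.** With $\hat a$ fixed, consider the reward collected between successive visits to $F$. It may be correlated with the next state, so we put the MDP into the form of Fact 1.

Replace this reward by $0$ if it is below $\varepsilon/(8d)$. Otherwise, round it at random and without bias to one of the two neighboring powers of two. This lowers the value of any policy by at most $\varepsilon/8$, and keeps the total reward at most $2$.

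Pass each transition through an auxiliary state that records the next state and the rounded reward, and that pays half of the rounded reward. The resulting MDP has $O(dL)$ states, horizon $2d$, and deterministic rewards with sum at most $1$. One real episode simulates one of its episodes.

By Fact 1, after $\widetilde O(dA/\varepsilon^2+d^2A/\varepsilon)$ episodes, the uniform mixture of the policies of MVP is $\varepsilon/8$-optimal in this MDP with probability at least $1-\delta/2$. In the original MDP, it loses at most $\varepsilon/2+\varepsilon/8+\varepsilon/4<\varepsilon$. With $F=D$, this step alone gives the upper bound for known pivotal states stated in Section 3.

**Cost.** Algorithms 1 and 2 use $\Lambda n_0+N$ episodes. Algorithm 3 makes $O(L)$ calls of $2N$ episodes each. Together with the last step, this is $\widetilde O(dAM/\varepsilon^2+\mathrm{poly}(d,A)/\varepsilon)$.

Apart from MVP, the computation consists of averages over observed states, a topological sort, and dynamic programming on at most $d$ states. It therefore takes polynomial time. ∎

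## Appendix B Limitations

The polynomial in the lower-order term has a large degree, which we have not optimized. The two bounds match only when $\varepsilon$ is polynomially small in $d$ and $A$. The algorithm is meant to establish the rate and has not been tested empirically. Our theorems concern this algorithm, not Highway Q-Learning itself.

The model requires that states do not recur within an episode, that actions outside $D$ have exactly no effect on transitions and expected rewards, and that a bound $d$ is known. Remark 1 rules out one natural relaxation. Recurrent states, approximately idle actions, and the corresponding minimax regret remain open.
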